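# Target Values for the Surrogate Subgradient Method: Error Amplification in Cyclic Order and a Remedy in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate subgradient method updates the Lagrangian multipliers after solving one of $I$ subproblems, with a step that moves the surrogate dual value a fraction $\gamma$ of the way to a target value. This paper asks how accurate the target must be and whether any work is then saved. The setting is a separable dual with subproblem slopes at most $G/I$ and initial distance at most $R$.

With cyclic order, constant $\gamma\le1$ and an exact target, the worst case for a small accuracy $\varepsilon$ is $\Theta((\gamma I^2+1/\gamma)G^2R^2/\varepsilon^2)$ subproblem solutions. This is never of lower order than the bound for the ordinary subgradient method, and it is $I$ times larger for $\gamma$ near one. Moreover, a target that is too high by $\delta$ can keep every iterate $\Omega(\gamma I\delta)$ below the optimum.

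With random order, $\gamma=1/(10I)$ and a safeguard in the denominator of the step, an expected $O(I\ln I+G^2R^2/\varepsilon^2)$ solutions suffice, and a target error proportional to $\varepsilon$ is tolerated. If $G$ and $R$ are known, a variable target version brackets the unknown optimum with an expected $O(I\ln^2I+G^2R^2/\varepsilon^2)$ solutions.

## 1. Introduction

Relaxing the machine capacities of a job shop leaves one subproblem for each part, and a subgradient of the dual requires solving all of them. The interleaved method [2] and the surrogate subgradient (SSG) method [3] solve only a few and reuse stored solutions for the rest. Fang, Luh and Chen [1] combined SSG with Polyak's step size [4] and the variable target value method of [5], and applied it to shops with 5,000 parts.

The combination raises a question. A step designed to be taken once per pass through the $I$ subproblems is now taken $I$ times, and it is computed from an outdated value. *How accurate must the target be, and does the method then save any subproblem solutions?*

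For the ordinary subgradient method the answers are classical. An exact target gives accuracy $\varepsilon$ after $O(IG^2R^2/\varepsilon^2)$ subproblem solutions. A target that is too high by $\delta$ leaves an error of at most $\gamma\delta/(2-\gamma)$ in the best value ([4], [6]; see [7] for recent work). For surrogate methods, convergence without knowledge of the optimal value has been studied in [8], [9] and [10], and a step factor $1/I$ has been used in practice [9]. To our knowledge, neither the worst-case work nor the effect of a target error has been determined.

Both are determined here for cyclic order and constant $\gamma$. The stored solutions lag behind the multipliers, which can therefore circle the optimum instead of approaching it. For $\gamma$ near one, this multiplies both the classical work bound and the classical error by a factor of order $I$. A smaller $\gamma$ removes the loss, but no constant $\gamma$ yields a gain. We then show that random order, together with $\gamma$ of order $1/I$ and a safeguard, gains the full factor $I$ in the leading term.

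Several related ideas should be credited. The bound $O(G^2R^2/\varepsilon^2)$ is already attained by the randomized incremental method [11], which stores no solutions and whose target value steps use full evaluations of the dual. What is new is that SSG attains it with steps computed from surrogate values. The random SSG direction is that of the stochastic average gradient method, analyzed for smooth functions in [12]. Polyak steps based on averaged or stored information appear in [13] and [14], with guarantees under additional assumptions such as a common optimum of all terms. Our random-order proof starts from the energy argument for the heavy ball method [15]. Our lower bound uses slowly rotating hyperplanes, the familiar bad case for cyclic projections. A quadratic separation of cyclic from random order is also known for coordinate descent [16].

## 2. Problem Formulation

A schedule $\pi$ of part $i$ has an earliness and tardiness cost $J_i(\pi)$ and a 0-1 usage vector $U_i(\pi)$, indexed by time slot and machine type. With $M$ the capacity vector, the dual problem is

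$$\max_{\lambda\ge0}\ q(\lambda)=\sum_{i=1}^I q_i(\lambda),\qquad q_i(\lambda)=\min_\pi\{J_i(\pi)+\langle\lambda,U_i(\pi)-M/I\rangle\}. \tag{2.1}$$

Only two properties of (2.1) are used, and any $q=\sum_i q_i$ having them is called a *separable dual*.

1. Each $q_i$ is the minimum of finitely many affine functions, called *pieces*, whose slopes have Euclidean norm at most $G/I$.
2. Some maximizer $\lambda^*\ge0$ lies within distance $R$ of the starting point $\lambda^0\ge0$.

Write $q^*=q(\lambda^*)$. The *gap* of $\lambda$ is $q^*-q(\lambda)$. Solving subproblem $i$ at $\lambda$ returns a minimizing piece, with ties broken by a fixed rule. Work is measured by the number of subproblems solved.

## 3. Solution Methodology

*A. The Surrogate Iteration:* One piece is stored for each subproblem. At iteration 0, all subproblems are solved at $\lambda^0$. At iteration $k\ge1$, one subproblem is solved at $\lambda^k$ and its stored piece is replaced. In *cyclic order* the subproblems take turns. In *random order* they are drawn independently and uniformly.

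The stored pieces sum to an affine function $\ell^k\ge q$. Its slope $g^k$ is the surrogate subgradient, and $q^k=\ell^k(\lambda^k)$ is the surrogate dual value. As in [17], let $\hat g^k$ be $g^k$ with the $j$th component set to zero whenever $\lambda^k_j=0$ and $g^k_j<0$. Given a target $w>q(\lambda^0)$ and constants $0<\gamma\le1$ and $A\ge0$, put

$$a_k=w-q^k,\quad \nu_k=\|\hat g^k\|^2+A,\quad s_k=\frac{\gamma a_k}{\nu_k},\quad \lambda^{k+1}=[\lambda^k+s_k\hat g^k]_+ . \tag{3.1}$$

Set $s_k=0$ if $\nu_k=0$. For $A=0$ and positive multipliers, this is the step size (3.7) of [1].

The move raises $\ell^k$ by an amount between $0$ and $\gamma a_k$, and solving a subproblem cannot raise the surrogate value. Hence

$$a_{k+1}\ge(1-\gamma)a_k\ge0. \tag{3.2}$$

Define

$$\Delta_k=w-q(\lambda^k)\ge a_k,\qquad S_T=\sum_{k<T}s_ka_k .$$

The first part of the following lemma is the path test of [5] and [1].

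**Lemma 1.** *In any order, $S_T\le R^2$ if $w\le q^*$. If $w=q^*+\delta$ with $\delta>0$, and all $\nu_k>0$, then $S_T\le2R^2+4\gamma\delta^2\sum_{k<T}1/\nu_k$.*

*Proof.* Let $\delta=\max(w-q^*,0)$. We have $\langle\hat g^k,\lambda^*-\lambda^k\rangle\ge\langle g^k,\lambda^*-\lambda^k\rangle\ge a_k-\delta$ and $s_k^2\|\hat g^k\|^2\le s_ka_k$. Therefore

$$\|\lambda^{k+1}-\lambda^*\|^2\le\|\lambda^k-\lambda^*\|^2-s_ka_k+2\delta s_k .$$

Sum over $k$. For $\delta>0$, use $2\delta s_k\le s_ka_k/2+2\gamma\delta^2/\nu_k$. ∎

*B. Cyclic Order:* In the next two theorems the order is cyclic, $I\ge16$, $0<\gamma\le1$ and $0\le A\le G^2$.

**Theorem 1 (Exact target).** *Let $w=q^*$.*

*(i) On every separable dual, at most $8(\gamma I^2+1/\gamma)G^2R^2/\varepsilon^2$ iterates have a gap above $\varepsilon$.*

*(ii) For $0<\varepsilon\le GR/11000$, there are a separable dual and a starting point for which the first $c(\gamma I^2+1/\gamma)G^2R^2/\varepsilon^2$ iterates all have a gap above $\varepsilon$. Here $c>0$ is an absolute constant. The dual has four multipliers and two pieces per subproblem.*

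**Theorem 2 (High target).** *Let $w=q^*+\delta$ with $\delta>0$.*

*(i) If $\nu_k\ge G^2/\kappa$ for all $k$, the lower limit of the gaps is at most $6\sqrt\kappa\,(1+\gamma I)\delta$.*

*(ii) There are a separable dual and a starting point for which $\nu_k\ge G^2/62$ for all $k$ and every iterate has a gap of at least $\gamma I\delta/528$. For $A=0$, every gap is at least $\frac I4\cdot\frac{\gamma\delta}{2-\gamma}$.*

*Proofs.* See Appendix.

*Remark:* Since $\gamma I^2+1/\gamma\ge2I$, the best $\gamma$ has order $1/I$, and it merely matches the ordinary subgradient method. If $\gamma$ is independent of $I$, accuracy $\varepsilon$ can be guaranteed only when the target exceeds $q^*$ by $O(\varepsilon/I)$.

*C. Random Order:* Now let the order be random, let $I\ge4$, and take

$$\gamma=\frac1{10I},\qquad A=\frac{60G^2}{I}. \tag{3.3}$$

The idea is as follows. In expectation, $g^k$ is an exponential average of true subgradients, so the multipliers move like a heavy ball with friction. The friction shortens $\hat g^k$ to about $G/\sqrt I$. The small denominator in (3.1) then cancels the small $\gamma$.

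The precise statement is that the sum in the path test grows at a rate independent of $I$ until the target is nearly reached. It holds whether the target is above or below $q^*$.

**Lemma 2.** *Assume random order and (3.3). Let $\varepsilon>0$, let $\tau$ be a bounded stopping time, and let $N_\tau$ be the number of $k\in\{1,\dots,\tau\}$ with $\Delta_k\le\varepsilon$. Then, for an absolute constant $C$,*

$$\mathbb E\tau\le C\Big(I\ln I+\frac{\Delta_0^2}{\varepsilon^2}\Big)+20\,\mathbb EN_\tau+153600\,\frac{G^2}{\varepsilon^2}\,\mathbb ES_\tau .$$

*Proof.* See Appendix.

**Theorem 3.** *Assume random order, (3.3), and $q(\lambda^0)<w\le q^*+\varepsilon/50$. On every separable dual, the expected number of subproblems solved until $q(\lambda^k)\ge w-\varepsilon$ is $O(I\ln I+G^2R^2/\varepsilon^2)$.*

*Proof.* Let $\tau$ be the smaller of $T$ and the first $k$ with $\Delta_k\le\varepsilon$. Then $N_\tau\le1$, and $\Delta_0\le GR+\varepsilon/50$. Since $\gamma/\nu_k\le1/(600G^2)$, Lemma 1 gives

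$$S_\tau\le2R^2+\tau\,\frac{(\varepsilon/50)^2}{150G^2}.$$

The last term contributes less than $\mathbb E\tau/2$ to the right side of Lemma 2. Move it to the left, let $T\to\infty$, and add the $I$ initial solutions. ∎

*Remark:* With $w=q^*$, the method needs neither $R$ nor $\varepsilon$. The term $G^2R^2/\varepsilon^2$ is unavoidable in high dimension for any randomized first-order method, even with identical subproblems [18]. For $I\ge60$, Theorem 1 applies to the same parameters (3.3), so the factor $I$ is gained by changing only the order.

## 4. Adjusting the Target Value

When $q^*$ is unknown, the target is kept between a lower bound $l$ and an upper bound $u$, following [5] and [1]. One change is necessary. In [1], the lower bound is raised to the surrogate value, but that value can exceed $q^*$ (Example 2). Here $l$ comes from occasional exact evaluations, which add one subproblem solution per iteration on average.

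**Random SSG with Variable Target**

*Step 0 (Initialization).* Set $l=q(\lambda^0)$ and $u=l+GR$. Use the parameters (3.3).

*Step 1 (Choose a target).* If $u-l\le\varepsilon$, stop. Otherwise set $w=(l+u)/2$, $\varepsilon'=(u-l)/4$, $k=0$ and SUM $=0$. Return to $\lambda^0$ and solve all subproblems.

*Step 2 (Test the upper bound).* Add $s_ka_k$ to SUM. If SUM $>R^2$, set $u=w$ and go to Step 1.

*Step 3 (Move).* Compute $\lambda^{k+1}$ from (3.1), increase $k$ by one, and solve one random subproblem.

*Step 4 (Test the lower bound).* With probability $1/I$, evaluate $q(\lambda^k)$ exactly, leaving the stored pieces unchanged. If this is done and $q(\lambda^k)\ge w-\varepsilon'$, set $l=q(\lambda^k)$ and go to Step 1. Otherwise go to Step 2.

**Theorem 4.** *On every separable dual with $I\ge4$ and known $G$ and $R$, the algorithm stops with probability one. It yields a point $\lambda$ and a number $u$ with $q(\lambda)\le q^*\le u\le q(\lambda)+\varepsilon$. The expected number of subproblems solved is $O(I\ln^2I+G^2R^2/\varepsilon^2)$.*

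*Proof.* The bound $l$ is always an attained dual value, and $u\ge q^*$ by Lemma 1. Each return to Step 1 multiplies $u-l$ by at most $3/4$.

Fix one target, and let $\tau$ be the smaller of $T$ and the value of $k$ at which that target is abandoned. Then $S_\tau\le R^2$ and $\Delta_0\le GR$. Each iterate with $\Delta_k\le\varepsilon'$ ends the run in Step 4 with conditional probability $1/I$, so $\mathbb EN_\tau\le I$. An iteration costs two solutions in expectation. By Lemma 2 with $T\to\infty$, this target costs an expected $O(I\ln I+G^2R^2/(u-l)^2)$ solutions.

Put $X=G^2R^2/\varepsilon^2$. If $X\le1$, no target is needed. Otherwise, summing over the geometrically decreasing widths gives $O((1+\ln X)I\ln I+X)$. Finally, $\ln X\le\ln(I\ln I)+X/(I\ln I)$. ∎

## 5. Examples

Both examples are solved exactly and use $A=0$.

**Example 1**

This example shows that the circling occurs in a very simple shop. There are $I=3M\ge6$ parts with one unit operation each, $M$ identical machines, three time slots and no penalties. Then

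$$q(\lambda)=I\min_j\lambda_j-M(\lambda_1+\lambda_2+\lambda_3),\qquad q^*=0 .$$

Use cyclic order with $\gamma=1$, $w=0$ and $\lambda^0=(2,3,7)$. A tie between two slots goes to the one that follows the other cyclically.

Let $n_j$ count the stored solutions in slot $j$, so that $g^k=(n_1-M,n_2-M,n_3-M)$. Put $x^k=\lambda^k-(4,4,4)$. Its components sum to zero, and $\|x^k\|$ is the distance to the optimal set. Each step projects $x^k$ onto the line orthogonal to $g^k$. Thus $\|x^k\|\le\sqrt{14}$, and the multipliers stay positive.

We have $x^1=(0,-2,2)$. While consecutive directions form acute angles, $x^{k+1}$ is a positive multiple of $(n_2-n_3,\,n_3-n_1,\,n_1-n_2)$. The next part therefore chooses slot 2 if $n_1>M\ge n_3$, and likewise under cyclic shifts of the slots. The counts move, one part at a time, along

$$(3M,0,0)\to(M,2M,0)\to(0,2M,M)\to(0,M,2M)\to(M,0,2M)\to\cdots$$

Along this path $\|g^k\|^2\ge3M^2/2$ and $\|g^{k+1}-g^k\|^2=2$. Each angle is therefore acute, with squared sine at most $12/I^2$, and

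$$\|x^{k+1}\|^2\ge(1-12k/I^2)\,\|x^1\|^2 .$$

Halving the distance from $x^1$ thus takes at least $I^2/16$ solutions. The ordinary subgradient method moves from $(0,-2,2)$ to $(-1,0,1)$ with $I$ solutions. For 3,000 parts, these counts are 562,500 and 3,000.

**Example 2**

This example shows that changing the order alone does not stop a target error from being amplified along the run. Let $I\ge3$ be odd, $q_i(\lambda)=-|\lambda-1|$ and $w=\delta\in(0,1]$. Put $x_k=\lambda^k-1$, so that the gap is $I|x_k|$. For the ordinary subgradient method, the gap tends to $\gamma\delta/(2-\gamma)$. For SSG in *any* order that visits every subproblem infinitely often,

$$\limsup_k I|x_k|\ge I\,\frac{\gamma\delta}{2-\gamma}.$$

Suppose not. Then the multiplier is eventually positive, and $g^k\neq0$ because $I$ is odd. Hence $a_{k+1}\le(1-\gamma)a_k+2|x_{k+1}|$, which gives $\limsup a_k<2\delta/(2-\gamma)$. The identity

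$$x_{k+1}^2-x_k^2=s_k\big(2\delta-(2-\gamma)a_k\big)$$

now forces $\sum s_k<\infty$. Thus $a_k\to0$ and $\lambda^k$ converges. Every stored piece becomes exact in the limit, so $q(\lambda^k)\to w>q^*$, a contradiction.

If $\lambda^0=1$ and all subproblems start with the same piece, then $q^1=\gamma\delta(1-2/I)>q^*$. A surrogate value is therefore not a valid lower bound.

## 6. Conclusions

In cyclic order, SSG with a target value step and constant $\gamma$ saves at most a constant factor in the worst case over separable duals. It can also amplify a target error by a factor of order $\gamma I$. Random order with the parameters (3.3) removes $I$ from the leading term of the work and from the accuracy required of the target.

The constants have not been optimized, and no numerical testing is reported. The duals that attain the full lower bound are not job shop duals; Example 1 gives the $I^2$ behavior in a shop for $\gamma=1$. The worst-case work in random order with $\gamma$ near one remains open.

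## Appendix

**Proof of Theorems 1(i) and 2(i).** Let $\rho_k=\|\lambda^{k+1}-\lambda^k\|$, with $\rho_k=0$ for $k<0$. By (3.1) and $\nu_k\le2G^2$,

$$\rho_k^2\le\gamma s_ka_k,\qquad a_k^2\le2G^2s_ka_k/\gamma .$$

(If $\nu_k=0$ and $w=q^*$, the proof of Lemma 1 shows that $a_k=0$.)

The excess of a stored piece over $q_i$ is $(2G/I)$-Lipschitz and vanishes where the piece was computed. Hence $\Delta_k\le a_k+2G\sum_{j=k-I+1}^{k-1}\rho_j$. Squaring, applying the Cauchy–Schwarz inequality and summing gives

$$\sum_{k<T}\Delta_k^2\le(4/\gamma+8\gamma I^2)\,G^2S_T .$$

For $w=q^*$, Lemma 1 gives Theorem 1(i). For $w=q^*+\delta$, it gives

$$\limsup_T\frac1T\sum_{k<T}\Delta_k^2\le16\kappa(1+2\gamma^2I^2)\delta^2 .$$

The gap is at most $\Delta_k$, so Theorem 2(i) follows. ∎

**Proof of Theorems 1(ii) and 2(ii).** Multiplying $q$ and $w$ by a positive constant, and $A$ by its square, leaves the iterates unchanged. We may therefore take $G=5I$.

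*The dual.* Let $\theta=\pi/I$ and $v_k=(\cos k\theta,\sin k\theta)$, so that $v_{k+I}=-v_k$. Put $d_k=\sum_{j=k-I+1}^kv_j$ and $D=1/\sin(\theta/2)$. Summing a geometric series gives

$$\|d_k\|=D,\qquad\langle d_k,v_k\rangle=1,\qquad v_{k+1}=v_k-2d_k/D^2, \tag{A.1}$$

and $\langle d_k,v_j\rangle>0$ for $k-I<j\le k$.

Index the subproblems by $j=-I+1,\dots,0$. Put $m_j=\max(0,-\cos j\theta)$ and $m=\sum_jm_j$. Comparison with an integral gives $I/\pi-1\le m\le I/\pi$. For $I\ge16$,

$$I/4\le m\le I/\pi,\qquad 2I/\pi\le D\le0.64\,I .$$

The multipliers are $(x_1+B,\,x_2+B,\,y,\,\mu)$, where $B$ is so large that the first two stay positive below. For a parameter $0\le\sigma\le I$, define

$$q_j=-\max\{\langle v_j,x\rangle+4m_j\mu,\ -\langle v_j,x\rangle\}-\sigma y/I .$$

All slopes have norm less than $5$. Since $\sum_j\langle v_j,x\rangle^2=I\|x\|^2/2$,

$$-q\ge\sum_j|\langle v_j,x\rangle|+\sigma y\ge I\|x\|/2+\sigma y. \tag{A.2}$$

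Thus $q^*=0$, attained at $(x,y,\mu)=0$.

Let $w=\delta\ge0$ and $Y>0$, with $\delta+\sigma Y>0$. Put

$$\nu=D^2+\sigma^2+A,\quad\gamma'=\frac{\gamma D^2}{\nu},\quad r(y)=\frac{\gamma'(\delta+\sigma y)}{2-\gamma'},\quad r=r(Y).$$

Then $\gamma/66\le\gamma'\le\gamma$, and

$$\delta+\sigma y+r(y)=2r(y)/\gamma'. \tag{A.3}$$

*Reaching the orbit.* Let $n=(d_0,\sigma,4m)$ and $z(t)=(rv_0,Y,0)+tn$. Start at $(x,y,\mu)=z(t_0)$ with $t_0=r/(8m)$. Since $\|n\|\le3I$, the initial distance is at most $Y+2.5r$.

At $z(t)$, the first term in the maximum exceeds the second by

$$2r\cos j\theta+2t\langle v_j,d_0\rangle+16m_jmt .$$

This is positive for all $j$ when $t=t_0$. It is positive for all $t>0$ when $j\ge-I/2$.

While all first terms are stored and $t>0$, the direction is $-n$ and $a=2r/\gamma'+t\|n\|^2$. A step replaces $t$ by

$$t\Big(1-\frac{\gamma\|n\|^2}{\nu+16m^2}\Big)-\frac{2r\nu}{D^2(\nu+16m^2)} .$$

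This is at most $t-2r/(D^2+16m^2)$ and at least $-2r/D^2$. So the recursion reaches the interval $[-2r/D^2,0]$ after $N$ steps, where

$$1\le N\le D^2/(16m)+m+1\le I/2 .$$

Number the iterations from $-N$, and label the subproblems so that iteration $k$ solves the one with $j\equiv k\pmod I$. Those solved at iterations $-N+1,\dots,-1$ keep their first terms, so the method follows this recursion.

At iteration 0 we have $\mu=0$ and $\|x_0-rv_0\|\le2r/D\le r/5$. From then on $\mu$ stays at zero and is absent from $\hat g^k$, because its slope is never positive.

*Staying on the orbit.* We claim that, for every $k\ge0$ with $24\sigma r(k+1)\le YD^2$:

- (a) $Y\ge y_k\ge Y-3\sigma r(k+1)/D^2\ge7Y/8$;
- (b) $\|x_k-r(y_k)v_k\|\le r/5+r-r(y_k)$;
- (c) the $x$-part of $g^k$ is $-d_k$, and $a_k\le3r/\gamma'$.

Note that (a) and (b) imply

$$r/2\le\langle v_k,x_k\rangle\le6r/5. \tag{A.4}$$

For $k=0$, (a) and (b) follow from the previous paragraph. By (A.4), subproblem 0 keeps its piece, and $a_0\le2r/\gamma'$. This gives (c).

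Suppose the claim holds for $k$. Then $0\le s_k=\gamma'a_k/D^2\le3r/D^2$, which gives (a) for $k+1$. Write $\eta=x_k-r(y_k)v_k$. By (A.1) and (A.3),

$$x_{k+1}=x_k-\frac{\gamma'}{D^2}\big(\delta+\sigma y_k+\langle d_k,x_k\rangle\big)d_k=r(y_k)v_{k+1}+\Big(\eta-\frac{\gamma'\langle d_k,\eta\rangle}{D^2}d_k\Big).$$

The last bracket has norm at most $\|\eta\|$, which gives (b) for $k+1$. By (A.4), the next solution replaces $v_{k+1-I}=-v_{k+1}$ by $v_{k+1}$. It lowers the surrogate value by $2\langle v_{k+1},x_{k+1}\rangle\le3r$. Hence $a_{k+1}\le(1-\gamma')a_k+3r\le3r/\gamma'$, and the claim is proved.

By (A.2) and (A.4), these iterates, and the $N$ before them, all have a gap of at least

$$Ir/4+7\sigma Y/8. \tag{A.5}$$

*Theorem 2(ii).* Take $\sigma=0$. The claim then holds for all $k$, and $\nu_k\ge D^2\ge G^2/62$. Since $r=\gamma'\delta/(2-\gamma')$, the bounds follow from (A.5). For $A=0$ we have $\gamma'=\gamma$.

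*Theorem 1(ii).* Take $\delta=0$, $Y=R/4$ and $\sigma=528\varepsilon/((1+\gamma I)Y)$. The assumption on $\varepsilon$ gives $\sigma\le I/(1+\gamma I)$. Hence

$$\gamma\sigma Y/132\le r\le\gamma\sigma Y\le Y .$$

The initial distance is thus at most $R$, and (A.5) exceeds $\sigma Y(1+\gamma I)/528=\varepsilon$. The number of iterates covered is at least

$$\frac{YD^2}{24\sigma r}\ge\frac{D^2}{24\gamma\sigma^2}=\frac{D^2Y^2(1+\gamma I)^2}{24\cdot528^2\,\gamma\varepsilon^2}\ge c\Big(\gamma I^2+\frac1\gamma\Big)\frac{G^2R^2}{\varepsilon^2}.\qquad∎$$

**Proof of Lemma 2.** Put $\alpha=1/I$, so that $\gamma=\alpha/10$ and $A=60\alpha G^2$. By (3.2), all $a_k$ are positive. At iteration $k$, let $n_i\ge1$ be such that subproblem $i$ was last solved at iteration $k+1-n_i$. Define

$$Z_k=\alpha\sum_i(1-\gamma)^{-4n_i},\qquad \Psi_k=\frac12\ln\frac{\nu_k}{A}+10\,\frac{\Delta_k}{a_k}+5\ln^+\frac{2a_k}{\varepsilon}+\frac{Z_k}{10}\ \ge0 ,$$

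where $\ln^+=\max(\ln,0)$.

We bound the expected change of each term of $\Psi_k$. Until the final summation, expectations are conditional on the history through iteration $k$, which determines $\lambda^{k+1}$. Write

$$a^-=w-\ell^k(\lambda^{k+1})=(1-t\gamma)a_k,\qquad b=\Delta_{k+1}/a^-,\qquad a_{k+1}=(1+\zeta)a^- .$$

Here $0\le t\le1$, $b\ge1$ and $\zeta\ge0$, and only $\zeta$ is random. The excesses of the stored pieces at $\lambda^{k+1}$ sum to $\Delta_{k+1}-a^-$, and a uniformly chosen one is removed. Thus

$$\mathbb E\zeta=\alpha(b-1). \tag{A.6}$$

*First term.* Let $p=(\lambda^{k+1}-\lambda^k)/s_k$, so that $\|p\|\le\|\hat g^k\|$. Split $p=p'+p''$, where $p'$ contains the components with $\lambda^{k+1}_j>0$. On those components $p_j=g^k_j$, and on the others $g^k_j\le0$. With $\xi=g^{k+1}-g^k$, it follows that

$$\|\hat g^{k+1}\|^2\le\|p'\|^2+2\langle p',\xi\rangle+\|\xi\|^2 .$$

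Now $\|\xi\|\le2\alpha G$ and $\mathbb E\xi=\alpha(\bar g-g^k)$, where $\bar g$ is a true subgradient of $q$ at $\lambda^{k+1}$. Since $\alpha\le1/4$,

$$-2\alpha\langle\bar g,p''\rangle\le(1-2\alpha)\|p''\|^2+2\alpha^2G^2 .$$

Combining these facts gives

$$\mathbb E\|\hat g^{k+1}\|^2\le(1-2\alpha)\|\hat g^k\|^2+2\alpha\langle\bar g,p\rangle+6\alpha^2G^2 .$$

By concavity, $s_k\langle\bar g,p\rangle\le\Delta_k-\Delta_{k+1}$. Using $s_k=\gamma a_k/\nu_k$ and $\ln z\le z-1$, we obtain

$$\mathbb E\,\frac12\ln\frac{\nu_{k+1}}{\nu_k}\le-\alpha+10\,\frac{\Delta_k-\Delta_{k+1}}{a_k}+\frac{2\alpha A}{\nu_k}. \tag{A.7}$$

*Second term.* We have $\Delta_{k+1}/a_{k+1}\le b(1-\zeta+\zeta^2)$ and $\Delta_{k+1}/a_k=b(1-t\gamma)$. By (A.6) and (A.7), the first two terms together change in expectation by at most

$$\alpha\big[-1+tb-10b(b-1)\big]+10b\,\mathbb E\zeta^2+2\alpha A/\nu_k. \tag{A.8}$$

*Third term.* Let $\chi=1$ if $a^-\ge\varepsilon/2$, and $\chi=0$ otherwise. The third term changes in expectation by at most $\alpha[5(b-1)-t\chi/2]$. This bracket and the one in (A.8) add up to

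$$-(1-t+t\chi/2)-(b-1)(10b-5-t)\le-\chi/2-4b(b-1).$$

Let $\iota=1$ if $\Delta_{k+1}\le\varepsilon$, and $\iota=0$ otherwise. Always $4b(b-1)\ge(b^2-1)/2$. If $\chi=\iota=0$, then $b>2$ and $4b(b-1)\ge b^2/2$. So in all cases the two brackets add up to at most

$$-b^2/2+\iota/2. \tag{A.9}$$

*Fourth term.* Step $j$ has length at most $\gamma a_j/(2\sqrt A)$. By (3.2), $a_j\le(1-\gamma)^{-(k+1-j)}a^-$ for $j\le k$. If subproblem $i$ is drawn, its excess is at most $2\alpha G$ times the total length of the last $n_i$ steps. Hence

$$\zeta\le\frac{\alpha G}{\sqrt A}\sum_{j=1}^{n_i}\gamma(1-\gamma)^{-j}\le\sqrt{\frac\alpha{60}}\,(1-\gamma)^{-n_i}.$$

By the Cauchy–Schwarz inequality,

$$10b\,\mathbb E\zeta^2\le\alpha b\sqrt{Z_k}/6\le\alpha(b^2/8+Z_k/18).$$

Also,

$$\mathbb EZ_{k+1}=(1-\gamma)^{-4}\big[(1-\alpha)Z_k+\alpha\big]\le(1-0.6\alpha)Z_k+1.2\alpha .$$

Therefore

$$10b\,\mathbb E\zeta^2+\mathbb E(Z_{k+1}-Z_k)/10\le\alpha(b^2/8+0.12)\le\alpha b^2/4. \tag{A.10}$$

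*Summation.* By (A.8)–(A.10),

$$\mathbb E\Psi_{k+1}-\Psi_k\le\alpha\big[-b^2/4+\iota/2+2A/\nu_k\big].$$

There are three cases for the last term.

- If $\iota=1$, then $2A/\nu_k\le2\iota$.
- If $b\ge4$, then $2A/\nu_k\le b^2/8$.
- Otherwise $a_k\ge\Delta_{k+1}/b>\varepsilon/4$, so $2A/\nu_k=2As_ka_k/(\gamma a_k^2)\le19200\,G^2s_ka_k/\varepsilon^2$.

Since $b\ge1$, in every case

$$\mathbb E\Psi_{k+1}-\Psi_k\le\frac\alpha8\Big[-1+20\iota+153600\,\frac{G^2}{\varepsilon^2}\,s_ka_k\Big].$$

Sum over $k<\tau$, take full expectations, and use $\Psi_\tau\ge0$. This gives the lemma with $8I\Psi_0$ as its first term. Finally, $\nu_0/A\le1+I/60$, $\Delta_0=a_0$, $Z_0\le2$, and

$$\ln^+\frac{2\Delta_0}{\varepsilon}\le\frac12\ln I+\frac{2\Delta_0^2}{I\varepsilon^2}.$$

Hence $8I\Psi_0\le C(I\ln I+\Delta_0^2/\varepsilon^2)$. ∎
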